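# Full-State Prescribed Performance Consensus of High-Order Integrators: Topology-Independent Solvability and the Price of Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when independent bounds on relative positions, velocities and higher derivatives can be guaranteed for scalar $n$-th order integrators on all connected undirected graphs. The best guarantee that centralized control can give over all graphs equals the value of a convex problem in which no graph appears. If this value is below one, a single distributed protocol meets the bounds and reaches consensus on every fixed connected graph, despite bounded disturbances. If it is above one, there is a network on which no input meets the bounds. We then consider a funnel that is common to all edges and feasible for each edge separately, and find the factor by which cycles can force it to be widened. In the worst case over continuous, not necessarily monotone funnels, this factor is exactly $1$, $4/3$ and $(1+\sqrt5)/2$ for $n=2,3,4$, and it is $(1+o(1))\sqrt n$ for large $n$. For a given graph and unrestricted order, it equals the projection constant of the cut space. The solvability criterion is also extended to disturbance-free agents that exchange messages over jointly connected topologies with a given flooding time.

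## I. Introduction

Consensus protocols for multi-agent systems (MASs) often have to shape the transient as well as the limit. Prescribed performance control (PPC) does so by confining each error to a funnel chosen in advance [2]. It was applied to the edges of single-integrator MASs in [3] and of double-integrator MASs in [4].

Separate funnels for an error and its derivative were treated for a single plant in [5], [6]. For networks, edge-wise funnel coupling handles agents of relative degree one on arbitrary connected graphs [7]. Recent designs address higher-order formations [8], and switching graphs with performance functions that are updated at each switch [9]. Hou and Cheng [1] posed the *full-state* problem, in which every edge carries independent position and velocity funnels. They sought a design that allows cycles and jointly connected topologies and uses no topology information, and they left more general dynamics for future work.

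These designs give sufficient conditions for particular controllers. They do not say which full-state specifications a network can meet at all. There are two obstacles. First, the velocity funnel may be too narrow for the position to follow its own funnel. Second, the relative trajectories must sum to zero around every cycle, so edges that are feasible one at a time may be infeasible together.

This paper quantifies both obstacles for scalar integrators of any order $n\ge2$.

1. Whatever centralized, nonlinear control can guarantee on *all* graphs can be guaranteed, with arbitrarily small loss, by a plan that is linear in the initial state, and then by a distributed protocol (Theorem 1). For double integrators with box-shaped initial sets, the criterion is a closed formula (Corollary 1).
2. For a funnel common to all edges, the worst-case loss due to cycles is $1$, $4/3$ and $(1+\sqrt5)/2$ for $n=2,3,4$, and asymptotically $\sqrt n$ (Theorem 2). The worst case over all orders is determined for each graph (Theorem 3). These worst cases allow non-monotone funnels. For the usual exponential funnels, the worst-case loss still grows at least logarithmically in $n$ (Section IV).
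3. The criterion extends to disturbance-free, communicating agents with jointly connected topologies and a given flooding time. No assumption on the errors at switching instants is needed (Theorem 4).

Several tools are borrowed. Averaging a Lipschitz map into a linear one goes back to Lindenstrauss [10], and Godefroy and Kalton [11] used it for right inverses of quotient maps. The barrier coupling follows [1], [3], [7]. The values of the projection constants come from [12]–[16]. The main new technical step is Lemma 3. It shows that funnels on the derivatives of one scalar signal can encode an arbitrary matrix with $n-2$ rows.

## II. Background and Problem Formulation

### A. Notations and Graph Theory

The Euclidean, sum and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. The last two induce the matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Unit coordinate vectors are written $\mathbf e_j$. Throughout, $m=n-1$.

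A matrix $Q$ is a projection with kernel $\ker V$ if and only if $VQ=V$ and $Q$ vanishes on $\ker V$. Equivalently, $Q=RV$ with $VRV=V$. Let $\mu(V)$ be the least value of $\|Q\|_\infty$ over these projections. It depends only on $\ker V$.

A graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite, simple, undirected and connected, with $N\ge2$ nodes. Its edges are oriented for bookkeeping. The incidence matrix $B=[b_{il}]$ has column $\mathbf e_i-\mathbf e_j$ for the edge $l=(i,j)$. The *cut space* is $\operatorname{ran}B^{\mathsf T}$.

### B. Prescribed Performance Control

A *funnel* is a tuple $\rho=(\rho_0,\dots,\rho_m)$ of positive continuous functions on $[0,\infty)$ that are bounded and bounded away from zero. An error $y$ has the prescribed performance if

$$|y^{(k)}(t)|<\rho_k(t),\qquad 0\le k\le m,\quad t\ge0. \tag{1}$$

Let $\mathcal Y$ be the space of $C^m$ functions on $[0,\infty)$ whose derivatives of orders $0,\dots,m$ are bounded. Define

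$$\|y\|_\rho=\max_k\sup_t\frac{|y^{(k)}(t)|}{\rho_k(t)},\qquad Jy=\big(y(0),\dots,y^{(m)}(0)\big)\in\mathbb R^n .$$

All these norms are equivalent. We write $J'y\in\mathbb R^m$ for the first $m$ entries of $Jy$.

### C. Projection Constants

For a $k$-dimensional subspace of $\mathbb R^M$, consider the least norm $\|P\|_\infty$ of a projection onto it. Let $\lambda(k,M)$ be the supremum of this quantity over such subspaces, and let $\lambda_k=\sup_M\lambda(k,M)$. Three known facts are used.

**(F1)** By [12], as stated in [14, Thm. 1.1],
$$\lambda(k,M)=\max\Big\{\sum_{i,j}t_it_j\big|(U^{\mathsf T}U)_{ij}\big| \;:\; t\in\mathbb R_+^M,\ |t|=1,\ U\in\mathbb R^{k\times M},\ UU^{\mathsf T}=I_k\Big\}.$$

**(F2)** $\lambda_1=1$, $\lambda_2=4/3$ [13], and $\lambda_3=(1+\sqrt5)/2$ [14]. The Kadec–Snobar bound $\lambda_k\le\sqrt k$ holds for all $k$.

**(F3)** For each odd prime $p$, there is a tight frame of $p^3+1$ unit vectors in $\mathbb R^{p^2-p+1}$ with mutual inner products $\pm1/p$. This is Taylor's construction; see [15].

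A tight frame of $M$ unit vectors in $\mathbb R^k$ with inner products $\pm c$ gives, with uniform $t$, the following value of the objective in (F1):

$$\frac kM\big(1+(M-1)c\big). \tag{2}$$

### D. Problem Formulation

The agents obey

$$x_i^{(n)}=u_i+\omega_i,\qquad x_i\in\mathbb R,$$

where the disturbances $\omega_i$ are measurable, bounded and unknown. Let $\xi_i=Jx_i$ be the initial state. For $l=(i,j)$, put $y_l=x_i-x_j$ and $\eta_l=\xi_i-\xi_j$.

A *specification* $\Sigma$ is a finite list of edge types $(K_a,\rho^a)$. Here $\rho^a$ is a funnel, and $K_a\subset\mathbb R^n$ is a nonempty compact set that is the closure of its interior. We abbreviate $\|\cdot\|_a=\|\cdot\|_{\rho^a}$.

A *$\Sigma$-network* consists of a graph, a type $a(l)$ for each edge, and initial states with $\eta_l\in K_{a(l)}$. A *motion* is any family of $C^m$ functions $x_i$ with these initial states. Every controller whose closed loop has global solutions produces a motion. The *level* of a network is

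$$\inf_{\text{motions}}\ \max_l\|y_l\|_{a(l)} .$$

Let $\gamma_{\rm net}(\Sigma)$ be the supremum of the levels of all $\Sigma$-networks.

*Objective:* Determine $\gamma_{\rm net}(\Sigma)$. When it is below one, design a distributed protocol, depending only on $\Sigma$, that achieves consensus and (1) on every edge of every $\Sigma$-network.

## III. Main Results

### A. Solvability on All Graphs

A *plan* is a linear map $S:\mathbb R^n\to\mathcal Y$ with $JS=I$. Define

$$\gamma(S)=\max_a\max_{\eta\in K_a}\|S\eta\|_a,\qquad \gamma_{\rm lin}(\Sigma)=\inf_S\gamma(S). \tag{3}$$

This is a convex problem in the $n$ scalar functions $S\mathbf e_k$. A plan is *regular* if these functions have compact support and bounded, piecewise continuous $n$-th derivatives.

Given a regular plan with $\gamma(S)<1$, choose $\psi(t)=\psi_0e^{-t/2}$ with

$$0<3^m\psi_0<(1-\gamma(S))\inf_{a,k,t}\rho_k^a(t). \tag{4}$$

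The proposed protocol is

$$u_i=-\sum_l b_{il}\,\Phi\!\left(\frac{s_l}{\psi}\right),\qquad s_l=\Big(\frac{d}{dt}+1\Big)^{m}(y_l-S\eta_l),\qquad \Phi(s)=\frac{2}{1-s^2}\ln\frac{1+s}{1-s}. \tag{5}$$

**Remark 1.** Agent $i$ uses the time and the current and initial relative states of its own edges. It needs no messages, no topology information and no disturbance bound. Since $S$ is linear, the references $S\eta_l$ sum to zero around every cycle.

Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

**Lemma 1.** For every plan $S$, $T\ge0$ and $\epsilon>0$, there is a regular plan $\tilde S$ that agrees with $S$ on $[0,T]$ and satisfies $\|\tilde S\eta\|_a\le\|S\eta\|_a+\epsilon|\eta|$ for all $a$ and $\eta$.

*Proof.* For $R\ge\max\{1,T\}$, the Leibniz rule gives $\|\chi(\cdot/R)y\|_a\le(1+C/R)\|y\|_a$. Fix a large $R$. On $[T,2R]$, replace each $S\mathbf e_k$ by a polynomial that is close to it in $C^m$ and has the same derivatives of orders $0,\dots,m$ at $T$. Then multiply by $\chi(\cdot/R)$. ∎

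The next lemma shows that the highest initial derivative plays no essential role.

**Lemma 2.** Let $S':\mathbb R^m\to\mathcal Y$ be linear with $J'S'=I$. For every $\epsilon>0$, there is a plan $S$ such that, for all $a$ and $\eta=(\eta',c)$,
$$\|S\eta\|_a\le\max\big\{\|S'\eta'\|_a,\ |c|/\rho^a_m(0)\big\}+\epsilon|\eta| .$$

*Proof.* Let $h_\delta$ be $\chi$ times the $m$-fold integral from $0$ of $(1-t/\delta)_+$. Then $Jh_\delta=\mathbf e_n$. Uniformly in $t$, we have $h_\delta^{(k)}=O(\delta)$ for $k<m$ and $h_\delta^{(m)}=(1-t/\delta)_++O(\delta)$.

With $y=S'\eta'$, put $S\eta=y+(c-y^{(m)}(0))h_\delta$. Up to an error $o(1)|\eta|$ as $\delta\to0$, the correction changes only the $m$-th derivative on $[0,\delta]$. There it produces a convex combination of $c$ and $y^{(m)}(0)$. Continuity of $\rho_m^a$ at $0$ gives the claim. ∎

**Theorem 1.** For every $n\ge2$ and every specification, $\gamma_{\rm net}(\Sigma)=\gamma_{\rm lin}(\Sigma)$. Moreover:

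(a) If this number is below one, a regular plan with $\gamma(S)<1$ exists. On every $\Sigma$-network and for all bounded disturbances, protocol (5) gives a global solution with bounded inputs. Every edge satisfies (1), and $y_l^{(k)}(t)\to0$ for $0\le k\le m$.

(b) If it is above one, some $\Sigma$-network has no motion that satisfies (1) on all edges.

*Proof.* The motion $x_i=S\xi_i$ shows that $\gamma_{\rm net}\le\gamma_{\rm lin}<\infty$. Phase I proves the reverse inequality, which implies (b). Phases II and III prove (a).

*Phase I: a lattice network forces linearity.* Let $\gamma>\gamma_{\rm net}$. Fix linearly independent rational vectors $g_1,\dots,g_n\in K_1$ and give them type $1$. For $\delta\in(0,1)$, extend them to a finite list of nonzero rational vectors $g_r\in K_{a_r}$, distinct up to sign, such that the vectors of type $a$ are $\delta$-dense in $K_a$. This is possible because $K_a$ is the closure of its interior.

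The $g_r$ generate a lattice in $\mathbb R^n$. Let $\beta_1,\dots,\beta_n$ be a basis of it, and set
$$\mathcal Q_L=\Big\{\sum_kc_k\beta_k: c_k\in\mathbb Z,\ |c_k|\le L\Big\}.$$
Place an agent with initial state $h$ at each lattice point $h$. Join $h+g_r$ to $h$ by an edge of type $a_r$. This infinite graph is connected, so it has a finite connected induced subgraph containing $\mathcal Q_{2L}$. That subgraph is a $\Sigma$-network. It therefore has a motion with $\|x_{h+g_r}-x_h\|_{a_r}\le\gamma$ on all edges.

Define a linear map by
$$S\beta_k=\frac1{\#\mathcal Q_L}\sum_{h\in\mathcal Q_L}(x_{h+\beta_k}-x_h).$$
Then $JS=I$. Each $\beta_k$ is a fixed sum of vectors $\pm g_r$. Hence, for large $L$ and for $h$ within a fixed distance of $\mathcal Q_L$, the increments $x_{h+\beta_k}-x_h$ are bounded in $\mathcal Y$ independently of $L$. Translating $\mathcal Q_L$ by a fixed lattice vector therefore changes the average above by $O(1/L)$.

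Now write $g_r$ as a fixed sum of vectors $\pm\beta_k$ and telescope. This gives
$$Sg_r=\frac1{\#\mathcal Q_L}\sum_{h\in\mathcal Q_L}(x_{h+g_r}-x_h)+O(1/L).$$
Thus $\|Sg_r\|_{a_r}\le\gamma+\delta$ for all $r$ when $L$ is large. The bounds for $g_1,\dots,g_n$ give $\|S\eta\|_a\le C|\eta|$, with $C$ independent of $\delta$. By $\delta$-density, $\gamma(S)\le\gamma+(1+C)\delta$. Letting $\delta\to0$ and $\gamma\downarrow\gamma_{\rm net}$ proves the equality.

*Phase II: the performance bounds.* Lemma 1 supplies the regular plan. Put $e_l=y_l-S\eta_l$ and $\hat s=s/\psi$. Since $Je_l=0$, we have $\hat s(0)=0$. Consider the maximal solution in the region $|\hat s|_\infty<1$.

With zero initial conditions, the operator $(d/dt+1)^{-1}$ has gain at most $2$ in the norm $\sup_te^{t/2}|\cdot|$. Its composition with $d/dt$ equals $I-(d/dt+1)^{-1}$ and has gain at most $3$. Hence

$$|e_l^{(k)}(t)|\le3^m\psi(t),\qquad 0\le k\le m. \tag{6}$$

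By (4), the bounds (1) hold for as long as the solution exists.

*Phase III: global existence and consensus.* Differentiating $\hat s$ gives
$$\psi\,\dot{\hat s}=-B^{\mathsf T}B\,\Phi(\hat s)+w,$$
where
$$w=B^{\mathsf T}\omega-\big((S\eta_l)^{(n)}\big)_l+\sum_{k=1}^m\binom m{k-1}e^{(k)}+\frac s2 .$$
The vectors $w$ and $\hat s$ are bounded by (6). They lie in the cut space because $S$ is linear. Thus $w=B^{\mathsf T}\tilde w$ and $\hat s=B^{\mathsf T}\tilde s$ with $|\tilde w|,|\tilde s|\le C$.

Let $\Omega=\frac12\sum_l\ln^2\frac{1+\hat s_l}{1-\hat s_l}$, whose gradient is $\Phi(\hat s)$. Then
$$\psi\,\dot\Omega\le-|B\Phi|\big(|B\Phi|-C\big),\qquad C|B\Phi|\ge\sum_l\hat s_l\Phi(\hat s_l).$$
The last sum tends to infinity with $\Omega$. So $\dot\Omega<0$ whenever $\Omega$ is large, and $\Omega$ is bounded. It follows that $\hat s$ stays in a compact subset of the open cube, the inputs are bounded, and the solution is global. Finally, $S\eta_l$ has compact support, so (6) gives consensus. ∎

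For the agents considered in [1], problem (3) can be solved explicitly.

**Corollary 1.** Let $n=2$ and $K_a=[-p_a,p_a]\times[-q_a,q_a]$. Put $\underline\rho_k(t)=\min_a\rho_k^a(t)/p_a$. Then

$$\gamma_{\rm net}(\Sigma)=\max\left\{\max_a\frac{q_a}{\rho_1^a(0)},\ \ \sup_{t\ge0}\frac1{\underline\rho_0(t)+\int_0^t\underline\rho_1}\right\}. \tag{7}$$

*Proof.* For any plan, the initial velocities give $\gamma(S)\ge q_a/\rho_1^a(0)$. The function $\phi=S\mathbf e_1$ satisfies $\phi(0)=1$ and $|\phi^{(k)}|\le\gamma(S)\underline\rho_k$. Hence $1\le\gamma(S)\big(\underline\rho_0(t)+\int_0^t\underline\rho_1\big)$ for all $t$.

Conversely, let $\gamma$ be the right side of (7). Then $\phi_0(t)=1-\gamma\int_0^t\underline\rho_1$ satisfies $\phi_0\le\gamma\underline\rho_0$. Take $0<\delta\le\min\{1,\gamma\inf\underline\rho_0\}$. Choose a $C^1$ function $h$ with $0\le h'\le1$, with $h(s)=s$ for $s\ge\delta$, and with $h(s)=0$ for $s\le-\delta$. Then $\phi=h\circ\phi_0$ satisfies $\phi(0)=1$ and $|\phi^{(k)}|\le\gamma\underline\rho_k$ for $k=0,1$. Apply Lemma 2 to $S'\eta'=\eta'\phi$, and then Theorem 1. ∎

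### B. The Price of Cycles

Now let all edges share one funnel $\rho$. The formula $|\eta|_\rho=\inf\{\|y\|_\rho:Jy=\eta\}$ defines a norm on $\mathbb R^n$. Its unit ball $K_\rho$ is the closure of the set of initial errors from which an isolated edge can meet (1).

For the single type $(K_\rho,\rho)$, every tree has level at most one, because its edges can be steered independently. Define
$$\Lambda(\rho)=\gamma_{\rm net}\big(\{(K_\rho,\rho)\}\big),\qquad \Lambda_n=\sup_\rho\Lambda(\rho).$$
Thus $\Lambda(\rho)$ is the factor by which cycles force $\rho$ to be widened. By Theorem 1, protocol (5) achieves every larger factor, and no controller achieves a smaller one on all graphs.

For the lower bounds, let $d=n-2\ge1$. A *spline* is a $C^{d-1}$ piecewise polynomial of degree at most $d$ on $[0,\infty)$ with finitely many knots. Its $d$-th derivative is taken right-continuous, and $\Delta y(\tau)$ denotes the jump of this derivative at $\tau>0$. As before, $J'y=(y(0),\dots,y^{(d)}(0))$.

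A spline $y$ is *$\gamma$-dominated* by splines $f_1,\dots,f_M$ if, everywhere,
$$|y^{(k)}|\le\gamma\sum_j|f_j^{(k)}|\quad(0\le k\le d),\qquad |\Delta y|\le\gamma\sum_j|\Delta f_j| .$$
The family $(f_j)$ is *rigid* if its members are compactly supported and linearly independent and if, for every $\gamma$, each $\gamma$-dominated spline equals $\sum_jc_jf_j$ with $|c|_\infty\le\gamma$. A matrix $V\in\mathbb R^{m\times M}$ is *realizable* if its columns are the vectors $J'f_j$ of a rigid family.

**Lemma 3.** A matrix with nonzero columns is realizable if each column is of one of the following kinds:

(A) a multiple of $J'[(\tau_j-t)^d]$, where the numbers $\tau_j\in(0,1)$ are distinct;

(B) an arbitrary vector with last entry zero.

*Proof.* Call $\zeta=(y,\dots,y^{(d-1)})$ the state of a spline. Over a unit interval on which $y^{(d)}=u$ is constant, it evolves by $\zeta^+=A\zeta+\Gamma u$. This is the sampled integrator chain. The pair $(A,\Gamma)$ is controllable, $A$ is invertible, and the last entry of $A^{-1}\Gamma$ is $1$.

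A *forced step* is a unit interval with a condition $y^{(k)}(\theta)=0$, where $0\le k<d$ and $\theta\in(0,1)$ is local time. Taylor expansion from either endpoint shows that this condition determines $u$ linearly from $\zeta$, and also from $\zeta^+$. A forced step thus acts on the state by an invertible linear map.

*Claim: for every $\zeta\ne0$, some finite sequence of forced steps carries $\zeta$ to $A^{-1}\Gamma$ or to $-A^{-1}\Gamma$.*

Suppose first that the last entry of $\zeta$ is zero. Take $k=0$, and take $\theta$ that is not a root of the polynomial with state $\zeta$ and $u=0$. This forces $u\ne0$, so the last entry becomes nonzero. By linearity, we may then assume that the last entry is negative.

By controllability, some spline $p$ on $[0,d+1]$ with integer knots leads from $\zeta$ to $(-1)^dA^{-1}\Gamma$. The cardinal B-spline $\mathcal B$ of degree $d$ on $[0,d+1]$ has zero state at both ends, and
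$$\mathcal B^{(d-1)}(i)=(-1)^{i-1}\binom{d-1}{i-1},\qquad 1\le i\le d .$$
For large $c$, the values of $(p+c\mathcal B)^{(d-1)}$ at $0,1,\dots,d+1$ therefore alternate strictly in sign. This derivative has a zero inside each unit interval. These zeros define forced steps, which $p+c\mathcal B$ obeys. The claim follows.

We now build a list of consecutive unit steps starting at $t=2$. Each step is either forced or *free*. The *default evolution* uses $u=0$ on $[0,2)$ and on the free steps, and obeys the conditions on the forced steps. It acts on the state by invertible linear maps.

Treat the columns $(v_j,0)$ of kind (B) in turn. The default evolution along the current list takes $v_j$ to a nonzero state. Append forced steps that carry this state to $\pm A^{-1}\Gamma$, and then append one free step $I_j$. Let $f_j$ follow the default evolution from $v_j$ until $I_j$, use $u=\mp1$ on $I_j$, and vanish afterwards. This is a spline, because its state is zero at the end of $I_j$. For a column of kind (A), let $f_j$ be the corresponding multiple of $(\tau_j-t)_+^d$.

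This family has four properties:

- Every member obeys all the forced conditions.
- Every member has zero $d$-th derivative on $(1,2)$ and vanishes after the last step.
- On $I_j$, only $f_j$ has a nonzero $d$-th derivative.
- At $\tau_j$, only $f_j$ has a jump.

The last two properties imply linear independence.

Let $y$ be $\gamma$-dominated. Its knots lie among the $\tau_j$ and the integers $2,3,\dots$, and it inherits the first two properties. For kind (A), set $c_j=\Delta y(\tau_j)/\Delta f_j(\tau_j)$. For kind (B), let $c_j$ be the value of $y^{(d)}/f_j^{(d)}$ on $I_j$. Domination gives $|c_j|\le\gamma$.

The difference $y-\sum_jc_jf_j$ has no knot in $(0,2)$. Its $d$-th derivative vanishes there and on all free steps, and it obeys the forced conditions. It is therefore a default evolution with final state zero. By invertibility, it vanishes identically. ∎

The next lemma turns a rigid family into admissible funnels.

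**Lemma 4.** Let $V$ be realized by $(f_j)$. For small $\epsilon>0$, there are funnels $\rho^\epsilon$ and matrices $H_\epsilon\to I_m$ with the following properties.

(i) $(H_\epsilon Vc,0)\in K_{\rho^\epsilon}$ whenever $|c|_\infty\le1$.

(ii) If $\|y^\epsilon\|_{\rho^\epsilon}\le\gamma$ along a sequence $\epsilon\to0$, then a subsequence satisfies $y^\epsilon\to\sum_jc_jf_j$ pointwise and $J'y^\epsilon\to Vc$, where $|c|_\infty\le\gamma$.

Consequently, $\Lambda_n\ge\mu(V)$.

*Proof.* Let $\varphi_\epsilon$ be a smooth probability density supported in $(0,\epsilon)$. Set
$$f_j^\epsilon(t)=\int f_j(t+s)\varphi_\epsilon(s)\,ds,\qquad \rho_k^\epsilon=\epsilon+\sum_j\big|(f_j^\epsilon)^{(k)}\big|,\quad 0\le k\le d+1 .$$
Near $t=0$, each $f_j$ is a polynomial of degree at most $d$. Hence $Jf_j^\epsilon=(H_\epsilon J'f_j,0)$, where $H_\epsilon\to I$ represents the averaging on such polynomials. The function $\sum_jc_jf_j^\epsilon$ proves (i).

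For $k\le d$, the functions $\rho_k^\epsilon$ are uniformly bounded and converge pointwise to $\sum_j|f_j^{(k)}|$. For small $\epsilon$,
$$\rho_{d+1}^\epsilon(t)=\epsilon+\sum_\tau\sum_j|\Delta f_j(\tau)|\,\varphi_\epsilon(\tau-t).$$
Thus $(y^\epsilon)^{(d)}$ is uniformly bounded and has uniformly bounded variation on compact intervals. By Helly's theorem, a subsequence converges pointwise, and we may assume that $J'y^\epsilon$ converges too. The limit is constant from $0$ or from a knot up to the next knot, and after the last knot. Its jump at $\tau$ is at most $\gamma\sum_j|\Delta f_j(\tau)|$ in size. The lower derivatives converge by integration. So $y^\epsilon$ tends to a $\gamma$-dominated spline $y$ with $J'y=\lim J'y^\epsilon$, and rigidity gives (ii).

Finally, let $\gamma>\Lambda_n$. By Theorem 1, there are plans $S^\epsilon$ with $\|S^\epsilon\eta\|_{\rho^\epsilon}\le\gamma$ on $K_{\rho^\epsilon}$. Apply (i) and (ii) to $S^\epsilon(H_\epsilon Vc,0)$ for the finitely many $c\in\{\pm1\}^M$, along a common subsequence. By linearity, the limit exists for all $c\in\mathbb R^M$. It has the form $\sum_j(Qc)_jf_j$, where the matrix $Q$ vanishes on $\ker V$. By (ii), $VQ=V$ and $\|Q\|_\infty\le\gamma$. Hence $\mu(V)\le\gamma$. ∎

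The following trace-duality argument is of a standard kind; compare [17].

**Lemma 5.** If $(t,U)$ attains the maximum in (F1) and $D=\operatorname{diag}(t)$, then $\mu(UD)\ge\lambda(k,M)$.

*Proof.* Put $V=UD$ and $P=U^{\mathsf T}U$. Choose a symmetric matrix $\Theta$ with entries $\pm1$ and $\Theta_{ij}P_{ij}=|P_{ij}|$, and let $W=D\Theta D$. By (F1), $P$ maximizes $\operatorname{tr}(WP')$ over orthogonal projections $P'$ of rank $k$. Therefore $P$ commutes with $W$. It follows that $UW=CU$, where $C=UWU^{\mathsf T}=V\Theta V^{\mathsf T}$.

Let $Q=RV$ with $VRV=V$. Then $VRC=C$, and
$$\lambda(k,M)=\operatorname{tr}C=\operatorname{tr}(RCV)=\operatorname{tr}(RUWD)=\operatorname{tr}(Q\Theta D^2)=\sum_it_i^2\sum_jQ_{ij}\Theta_{ji}\le\|Q\|_\infty .\qquad∎$$

**Theorem 2.** The price of cycles satisfies
$$\Lambda_2=1,\qquad \Lambda_3=\frac43,\qquad \Lambda_4=\frac{1+\sqrt5}2 .$$
For every $n\ge3$, we have $\lambda_{n-2}\le\Lambda_n\le\lambda_{n-1}$. Moreover, $\Lambda_n/\sqrt n\to1$ as $n\to\infty$.

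*Proof. Phase I: the upper bound.* Fix $\rho$ and $\delta\in(0,1)$. Let $K'$ be the unit ball of the norm $\inf\{\|y\|_\rho:J'y=\eta'\}$ on $\mathbb R^m$. Choose $y_1,\dots,y_M$ with $\|y_j\|_\rho\le1$ such that the convex hull of the vectors $J'y_j$ contains $(1-\delta)K'$. Let $W$ have these vectors as its columns.

Some projection onto $\operatorname{ran}W^{\mathsf T}$ has $\infty$-norm at most $\lambda_m$. Its transpose has the form $RW$, with $WR=I$ and $\|RW\|_1\le\lambda_m$. Define $S'\eta'=\sum_j(R\eta')_jy_j$. Then $J'S'=I$ and $\|S'W\mathbf e_j\|_\rho\le\lambda_m$. Hence $\|S'\eta'\|_\rho\le\lambda_m/(1-\delta)$ on $K'$.

Every $(\eta',c)\in K_\rho$ has $\eta'\in K'$ and $|c|\le\rho_m(0)$. Lemma 2 now gives $\Lambda(\rho)\le\lambda_m$. A single edge shows that $\Lambda(\rho)\ge1$, so $\Lambda_2=1$.

*Phase II: the general lower bound.* Let $k\le n-2$, and take $UD$ from Lemma 5. Delete its zero columns. This does not decrease $\mu$, since a projection for the reduced matrix extends by zeros to one for $UD$. Then append zero rows to reach $m$ rows. All columns are now of kind (B), so Lemmas 3–5 give $\Lambda_n\ge\lambda(k,M)$. Hence $\Lambda_n\ge\lambda_k$.

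For large $n$, let $p$ be the largest prime not exceeding $\sqrt n$. Then $p^2-p+1\le n-2$. By (F3) and (2),
$$\Lambda_n\ge\frac{p^2+1}{p+1}\ge p-1 .$$
The prime number theorem gives $p/\sqrt n\to1$. Together with $\Lambda_n\le\sqrt{n-1}$, this proves the limit. The asymptotic sharpness of the Kadec–Snobar bound used here is due to König [16].

*Phase III: $n=3$.* Three unit vectors at angles of $120^\circ$ give the value $4/3=\lambda_2$ in (2), so they attain the maximum in (F1). Their matrix has kernel spanned by $(1,1,1)$. The matrix with columns
$$(\tfrac14,-1),\qquad -2\,(\tfrac12,-1),\qquad (\tfrac34,-1)$$
has the same kernel, and its columns are of kind (A). Lemmas 3–5 give $\Lambda_3\ge4/3$.

*Phase IV: $n=4$.* Put $\phi=(1+\sqrt5)/2$. Let $V$ have as columns the six axes of the icosahedron,
$$(1,\pm\phi,0),\qquad(0,1,\pm\phi),\qquad(\phi,0,\pm1).$$
After normalization, they form a tight frame with inner products $\pm1/\sqrt5$. The value (2) is $\phi=\lambda_3$, so Lemma 5 gives $\mu(V)\ge\phi$.

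Two columns are of kind (B). After a linear change of the first two coordinates, the other four are multiples of $(\pm1,\pm1,1)$. Replace $(\pm1,1,1)$ by $(\pm(1+\delta),1,1)$, keep the multipliers, and call the result $V_\delta$.

The four points $(\pm1,-1)$ and $(\pm(1+\delta),1)$ lie on a parabola. An invertible affine map of the plane therefore takes them to points $(\tau_j^2/2,-\tau_j)$ with distinct $\tau_j\in(0,1)$. This map extends to an invertible linear map of $\mathbb R^3$ that preserves the last coordinate. Since $J'[(\tau-t)^2]=2(\tau^2/2,-\tau,1)$, the matrix $V_\delta$ has the same kernel as a realizable matrix.

By Lemma 4, there are projections $Q_\delta$ with kernel $\ker V_\delta$ and $\|Q_\delta\|_\infty\le\Lambda_4$. Any limit point $Q$ as $\delta\to0$ is a projection of rank $3$ with $VQ=V$. Its kernel is thus $\ker V$, and $\phi\le\mu(V)\le\Lambda_4$. ∎

We next fix the graph and let the order vary. Let $\Lambda(\mathcal G)$ be the supremum, over $n\ge2$ and $\rho$, of the levels of all $\{(K_\rho,\rho)\}$-networks with graph $\mathcal G$.

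**Theorem 3.** For every graph,
$$\Lambda(\mathcal G)=\min\big\{\|P\|_\infty: P\text{ is a projection of }\mathbb R^{\mathcal E}\text{ onto the cut space}\big\}.$$
In particular, $\Lambda(\mathcal G)=1$ if and only if $\mathcal G$ is a tree. A cycle has $\Lambda(\mathcal G)=2-2/N$. The maximum over graphs with $N$ nodes is $\Theta(\log N)$.

*Proof. Phase I: the upper bound.* For each edge separately, choose $z_l$ with $Jz_l=\eta_l$ and $\|z_l\|_\rho\le1+\delta$. Put $y(t)=Pz(t)$. The initial derivatives of $z$ already lie in the cut space, so they are unchanged. Thus $y$ consists of the relative trajectories of a motion, and $\|y_l\|_\rho\le(1+\delta)\|P\|_\infty$.

*Phase II: the lower bound.* Let $Z$ be the matrix whose rows are all the vectors in $\{\pm1\}^{\mathcal E}$. Then $|Zc|_\infty=|c|_1$ for all $c$. Choose a matrix $V$ with kernel $Z(\ker B)$ and with a zero last row, and let $n-1$ be its number of rows. The rows of $Z$ come in opposite pairs, so no coordinate vector lies in $\operatorname{ran}Z$. Hence $V$ has no zero column, and it is realizable by Lemma 3.

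Since $VZ$ vanishes on $\ker B$, we can write $VZ=XB$. Give agent $i$ the initial state $(H_\epsilon X\mathbf e_i,0)$. Edge $l$ then starts at $(H_\epsilon VZ\mathbf e_l,0)$, which lies in $K_{\rho^\epsilon}$ by Lemma 4(i).

Let $\gamma>\Lambda(\mathcal G)$, and choose motions with $\|y_l^\epsilon\|_{\rho^\epsilon}\le\gamma$. By Lemma 4(ii), a subsequence satisfies $y_l^\epsilon\to\sum_jC_{jl}f_j$ for all $l$, where $|C\mathbf e_l|_\infty\le\gamma$ and $VC=VZ$. The cycle relations pass to the limit, so $C$ vanishes on $\ker B$.

The columns of $C-Z$ lie in $Z(\ker B)$, and $Z$ is injective. Therefore $C=ZQ$, where $BQ=B$ and $Q$ vanishes on $\ker B$. So $Q$ is a projection with kernel $\ker B$ and $\|Q\|_1\le\gamma$. Its transpose is a projection onto the cut space with $\infty$-norm at most $\gamma$.

*Phase III: particular graphs.* These are known properties of cycle-space projections; compare [18]. Let $Q=P^{\mathsf T}$. The column $Q\mathbf e_l$ is a unit flow between the ends of $l$. Its sum norm is at least one, with equality only if it equals $\mathbf e_l$. Thus the value one forces $Q=I$, which is possible exactly for trees.

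For a cyclically oriented cycle, $Q=I-\mathbf 1c^{\mathsf T}$ with $\sum_lc_l=1$. The column norms are $|1-c_l|+(N-1)|c_l|$. Their maximum is least when all $c_l=1/N$, which gives $2-2/N$.

By [19], [20], there is a random weighted tree on $\mathcal V$ whose distances dominate those of $\mathcal G$ and exceed them by an expected factor $O(\log N)$. Route each edge along the tree, and each tree edge along a fixed shortest path of $\mathcal G$. Averaging these routings gives a projection with kernel $\ker B$ and $\|Q\|_1=O(\log N)$.

Conversely, write $Q=RB$. Then $R(\mathbf e_i-\mathbf e_j)$ is a unit flow between $i$ and $j$, so $i\mapsto R\mathbf e_i$ embeds $\mathcal G$ in $\ell_1$ with distortion at most $\|Q\|_1$. Bounded-degree expanders require distortion $\Omega(\log N)$ [21]. ∎

**Remark 2.** Theorems 2 and 3 need a common funnel. Take $n=2$ and two types with $p_a=1$, $q_a=\delta<1$, and funnels $(e^{-t}+\delta,\,1)$ and $(1,\,\delta)$. By (7), each type alone has $\gamma_{\rm net}\le1$. For the two together, $\gamma_{\rm net}\to\infty$ as $\delta\to0$. Theorem 1 and Corollary 1 cover such mixed specifications.

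### C. Jointly Connected Topologies

Let $\omega_i=0$. The bounds are still required at all times on all edges of a $\Sigma$-network. However, agents can now measure relative states and exchange messages only along the active edges of a piecewise constant, possibly disconnected graph $\mathcal G_{\sigma(t)}$. Messages have no delay.

The signal *floods by time $T$* if a value that is relayed along all active edges gets from any agent to any other before time $T$. Suppose that, as in [1], the topologies are jointly connected over consecutive windows of length at most $\nu$. Each window informs at least one new agent, so the signal floods by time $(N-1)\nu$.

For $T>0$, let $\gamma_T(\Sigma)$ be the value of (3) when every $S\eta$ is required to be a polynomial of degree less than $n$ on $[0,T]$.

**Theorem 4.** (a) Suppose that $\gamma_T(\Sigma)<1$. Then one protocol, depending only on $\Sigma$ and $T$, achieves (1) and finite-time consensus for every $\Sigma$-network and every signal that floods by time $T$.

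(b) Suppose that $\gamma_T(\Sigma)>1$. Then there are a $\Sigma$-network and a jointly connected signal, flooding by every time later than $T$, for which (1) cannot be met by any protocol that applies zero input before an agent's first contact.

*Proof.* (a) By Lemma 1, there is a regular plan of the restricted kind with $\gamma(S)<1$. On $[0,T)$, let $u_i=0$. During this period, two agents in contact can recover $\xi_i-\xi_j$ from their current relative state.

Agent $i$ stores a vector $o_i$, initially zero. On contact with $j$, it replaces $o_i$ by the lexicographic minimum of $o_i$ and $o_j+\xi_i-\xi_j$. Then $\xi_i-o_i$ is the lexicographically largest initial state among the agents whose information has reached $i$. At time $T$ this vector is the same for all agents, so $o_i-o_j=\xi_i-\xi_j$.

From time $T$ on, apply $u_i=(So_i)^{(n)}$. The functions $x_i-x_j$ and $S(\xi_i-\xi_j)$ have the same initial state and the same $n$-th derivative. They therefore coincide for all pairs $i,j$, which gives both claims.

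(b) Let no edge be active on $[0,T)$, and let all edges of the network be active afterwards. Under any protocol of the stated kind, all relative trajectories are polynomials of degree less than $n$ on $[0,T]$. The averaging in Phase I of Theorem 1 preserves this property. If every $\Sigma$-network had such a motion satisfying (1), that argument would give $\gamma_T(\Sigma)\le1$. ∎

**Remark 3.** In [1], the errors are assumed to lie inside their funnels at every switching instant. In Theorem 4(a) this is a conclusion, provided the $\Sigma$-network contains every pair that may become linked. The input is feedforward after time $T$, so no robustness to disturbances is claimed here.

## IV. Examples

### A. Double Integrators

The simulation in [1] uses $\rho_0=4.9e^{-1.5t}+0.1$ and $\rho_1=4.9e^{-0.8t}+0.1$. For these funnels,
$$\rho_0(0.5)+\int_0^{0.5}\rho_1\approx4.484 .$$
Two permanently linked agents with $y(0)=4.5$ and $\dot y(0)=0$ start inside both funnels. Yet every motion violates (1) by time $0.5$. The gain conditions of [1, Thm. 1] hold for these funnels, so those conditions and initial errors inside the funnels do not suffice.

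Corollary 1 supplies the missing requirement. For one edge type, it reads
$$p<\inf_t\Big(\rho_0(t)+\int_0^t\rho_1\Big),\qquad q<\rho_1(0).$$
Under these inequalities, protocol (5) works on every fixed connected graph.

### B. Exponential Funnels

The funnels of Lemma 4 need not be monotone. We now show that cycles also have a price for the usual exponential performance functions. Take
$$\rho_m=1,\qquad \rho_k(t)=e^{g(1-t)}+1/g\quad(k<m),$$
and let $g\to\infty$.

For $\alpha\in L^\infty[0,1]$, let $y_\alpha\in C^{m-1}$ solve $y^{(m)}=\alpha$ on $[0,1]$ and vanish on $[1,\infty)$. Put $V\alpha=J'y_\alpha$. The entries of $V\alpha$ are nonzero multiples of the moments of $\alpha$ of orders less than $m$. Two observations replace Lemma 4.

- If $|\alpha|\le1$, then $(V\alpha,0)\in K_\rho$. Indeed, $|y_\alpha^{(k)}|\le1$ for all $k\le m$, and $\alpha$ is an $L^1$ limit of continuous functions that are bounded by one and vanish at $0$ and $1$.
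- If $\|y^g\|_\rho\le\gamma$ and $J'y^g=v$, then $(y^g)^{(k)}(1)\to0$ for $k<m$. This holds because these derivatives tend to zero at every $t>1$, while $|(y^g)^{(m)}|\le\gamma$. Hence every weak-* limit $\beta$ of $(y^g)^{(m)}$ on $[0,1]$ satisfies $|\beta|\le\gamma$ and $V\beta=v$.

*A triangle of triple integrators.* Let $p_1=\frac14$, $p_2=t-\frac34$, $p_3=\frac14-t$, and $\alpha_l=\operatorname{sgn}p_l$. The vectors $(V\alpha_l,0)$ are
$$(\tfrac12,-1,0),\qquad(-\tfrac1{16},\tfrac12,0),\qquad(-\tfrac7{16},\tfrac12,0).$$
They lie in $K_\rho$ and sum to zero, so they are admissible initial errors around a triangle. Motions with $\max_l\|y_l\|_\rho\le\gamma$ give limits $\beta_l$ with $\sum_l\beta_l=0$ and $V\beta_l=V\alpha_l$. Therefore
$$\frac78=\sum_l\int_0^1|p_l|=\sum_l\int_0^1\beta_lp_l\le\gamma\int_0^1\big(\max_lp_l-\min_lp_l\big)=\frac34\,\gamma .$$
As $g\to\infty$, the level of this three-agent network has lower limit at least $7/6$.

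*Growth with the order.* Suppose that $\Lambda(\rho)<\gamma$ for all $g$. Apply the two observations to the plans given by Theorem 1. In the limit, we obtain a projection $Q$ on $L^\infty[0,1]$ with kernel $\ker V$ and norm at most $\gamma$. The classical Fourier argument for polynomial projections now applies.

Substitute $t=(1+\cos\theta)/2$ with $\theta\in(0,\pi)$. Then $\ker V$ is the annihilator of the functions $\sigma_k=\sqrt{2/\pi}\,\sin k\theta$, $1\le k\le m$. So $Q$ has an integral kernel $q(\theta,\theta')=\sum_k\beta_k(\theta)\sigma_k(\theta')$, with $\int\beta_k\sigma_j=\delta_{kj}$ and $\int|q(\theta,\theta')|\,d\theta'\le\gamma$ for almost every $\theta$.

Let $h$ be the sign of the Dirichlet kernel of order $m$, and put
$$\kappa(\theta,\theta')=\frac{h(\theta-\theta')-h(\theta+\theta')}{2\pi}.$$
Then $|\kappa|\le1/\pi$, and $\sigma_k$ is an eigenfunction of $\kappa$ whose eigenvalue is the Fourier coefficient $\hat h(k)$. Let $L_m\ge(4/\pi^2)\ln m$ be the Lebesgue constant. We obtain
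$$\gamma\ge\iint q\,\kappa=\sum_{k=1}^m\hat h(k)\ge\frac{L_m-1}2\ge\frac2{\pi^2}\ln(n-1)-\frac12 .$$
Thus the worst-case price of cycles is unbounded in $n$ even for exponential funnels.

## V. Conclusion

For scalar integrators, whether a full-state specification can be met with a uniform margin on all connected graphs is decided by one convex problem. Whenever it can, a distributed protocol meets it. For a common funnel, cycles cost nothing at order two. Their worst-case cost is $4/3$ at order three, the golden ratio at order four, and asymptotically $\sqrt n$ at order $n$.

Three questions are not settled here. The borderline case $\gamma_{\rm lin}=1$ is undecided. For $n\ge5$, $\Lambda_n$ is only located between $\lambda_{n-2}$ and $\lambda_{n-1}$. For monotone funnels, the growth of the worst-case price is only located between $\log n$ and $\sqrt n$.
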